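# Global Sufficiency of M-Stationarity for All Right-Hand Sides: An Exact Criterion for Regular Generalized Convex MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when every M-stationary point of a mathematical program with equilibrium constraints (MPEC) is a global solution, whatever the right-hand sides of the constraints. The objective is assumed pseudoconvex, the inequality constraints quasiconvex and the other constraints quasiaffine. We also assume either that the constraints are affine and satisfy a transversal linear independence condition, or that there are no nonzero abnormal multipliers for any right-hand side. Under these assumptions the answer is an exchange property. Whenever a complementarity constraint has a negative multiplier in an M-stationary basis, replacing it by its partner must give an M-stationary basis in which the partner has a negative multiplier. We show that this test on single pairs forces the negative multipliers to be governed by P-matrices, and that it thereby excludes improvement by switching any number of pairs. For linear data in general position, it characterizes the problems that have no nonglobal local solution for any right-hand side.

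**Key words:** mathematical program with equilibrium constraints, M-stationarity, global optimality, P-matrix, principal pivoting

**AMS subject classification:** 90C33, 90C46, 90C26

## 1 Introduction

This paper is about global optimality in the *mathematical program with equilibrium constraints*

$$
\begin{aligned}
\text{MPEC}(b)\qquad \min\quad & f(z)\\
\text{s.t.}\quad & g(z)+b^g\le 0,\quad h(z)=b^h,\\
& G(z)\ge b^G,\quad H(z)\ge b^H,\quad (G(z)-b^G)^\top (H(z)-b^H)=0 .
\end{aligned}
$$

Here $z$ ranges over an open convex set $U\subseteq R^n$. The maps $f,g,h,G,H$ are continuously differentiable, with values in $R,R^p,R^q,R^m,R^m$, and $b=(b^g,b^h,b^G,b^H)$ is the *right-hand side*.

Ye [16] showed that local solutions are M-stationary under a wide range of constraint qualifications. She also proved a converse [16, Theorem 2.3]: under generalized convexity, an M-stationary point is a global solution if no multiplier of $G$ or $H$ is negative. This sign condition makes the point a KKT point of the relaxation in which complementarity is dropped, so it applies only when that relaxation is exact. Local methods such as [11] aim at M-stationary points, whereas global methods such as [10] search through the branches of the feasible set. It is therefore natural to ask which MPECs play the role of convex programs, in the sense that M-stationarity alone implies global optimality.

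Complementarity theory suggests posing the question for all right-hand sides at once. A linear complementarity problem is uniquely solvable for every right-hand side exactly when its matrix is a P-matrix [12]. The KKT points of its associated quadratic program always solve it exactly when the matrix is row sufficient [3]; see [7] for an extension to rectangular systems. These theorems concern feasibility and involve no independent objective. We know of no corresponding characterization for MPECs.

We give one here. The KKT conditions of a convex program are sufficient because the multipliers are nonnegative. For an MPEC it turns out that *negative multipliers are allowed, provided that each can be passed to the other member of its pair*. We call this the exchange property (Definition 2.4). Our main result, Theorem 4.2, assumes that $f$ is pseudoconvex, $g$ is quasiconvex and $h,G,H$ are quasiaffine. It shows that the exchange property is equivalent to the global sufficiency of M-stationarity for all $b$ in each of two cases:

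- the constraints are affine and satisfy the independence condition of Definition 2.2;
- the no nonzero abnormal multiplier constraint qualification holds for all $b$.

In the second case it is also equivalent to the absence of nonglobal local solutions for all $b$.

The difficulty is that the exchange property concerns one pair at a time, while a competing feasible point may lie on any of $2^m$ branches. We first show that the exchange property forces a P-matrix structure on the negative multipliers (Theorem 3.2). We then construct, for each competitor, a multiplier with the signs needed to rule it out (Lemma 3.2). The second step adapts the principal pivoting method of Cottle and Dantzig [2] to a setting where only certain blocks, which change along the way, are P-matrices. Example 5.1 shows that the criterion can hold when the sign condition of [16] never applies and the lower level matrix has a negative principal minor.

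Some other ideas also have precedents. Our bases are close to the MPEC working sets of Gfrerer [6]. Convex combinations of multipliers from different branches were used by Harder [8] to prove the necessity of M-stationarity. The prototype of a test by single pivots is Tucker's characterization of P-matrices [13].

We use the following terminology. The function $f$ is *pseudoconvex* at $z^*$ if $\nabla f(z^*)^\top(z-z^*)\ge0$ implies $f(z)\ge f(z^*)$. Of a function $\varphi$ that is *quasiconvex* at $z^*$ we need only that $\varphi(z)\le\varphi(z^*)$ implies $\nabla\varphi(z^*)^\top(z-z^*)\le0$. It is *quasiaffine* if $\varphi$ and $-\varphi$ are quasiconvex. For vector functions these terms apply componentwise.

For a square matrix $T$, $T_S$ denotes a principal submatrix, with $\det T_\emptyset=1$. A *P-matrix* is one whose principal minors are all positive. We use one fact about such matrices [4, 5]:

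$$
T\text{ a P-matrix},\quad x_j(Tx)_j\le 0\ \text{ for all } j\quad\Longrightarrow\quad x=0. \tag{1}
$$

## 2 Stationary points, bases and the exchange property

Throughout Sections 2–4 we fix a point $z^*\in U$.

### 2.1 M-stationary conditions

We list the functions $-g_i,h_i,G_i,H_i$ as a single family $c_k$ and call the indices $k$ *labels*. The constraint with label $k$ is $c_k(z)\ge b_k$, with equality for the labels of $h$. The labels of $G_i$ and $H_i$ form *pair $i$*, and they are *partners* of each other. Put $a_k:=\nabla c_k(z^*)$. A *multiplier* is any vector $\lambda$ with

$$
\nabla f(z^*)=\sum_k\lambda_k a_k .
$$

A vector has *M-signs* if it is nonnegative on the labels of $g$ and, on each pair, its two entries are either both positive or have product zero.

**Definition 2.1 (M-stationary point, NNAMCQ)** *Let $z^*$ be feasible for MPEC$(b)$. It is M-stationary if some multiplier with M-signs vanishes on all nonbinding constraints. The no nonzero abnormal multiplier constraint qualification (NNAMCQ) holds at $z^*$ if $\lambda=0$ is the only vector with M-signs that vanishes on the nonbinding constraints and satisfies $\sum_k\lambda_ka_k=0$.*

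These are the definitions of [16], apart from the sign convention for the multipliers of $h$.

**Theorem 2.1 (Ye [16, Corollary 2.1, Theorem 2.2])** *A local solution of MPEC$(b)$ is M-stationary if NNAMCQ holds there or if all constraint functions are affine.*

Let $b^*$ be the right-hand side $b^*_k=c_k(z^*)$, for which all constraints bind at $z^*$. NNAMCQ for MPEC$(b^*)$ at $z^*$ implies NNAMCQ at $z^*$ for every $b$ for which $z^*$ is feasible. It also implies the following weaker condition.

**Definition 2.2 (Transversal LICQ)** *The transversal LICQ holds at $z^*$ if the gradients of $h$ together with one gradient from each pair are linearly independent, for every such choice.*

This condition places no restriction on $g$. It holds for almost all affine data with $n\ge q+m$. It also holds when $z=(x,y)$, $H=y$, $h$ is absent and all principal minors of $\nabla_yG$ are nonzero.

### 2.2 M-bases

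A *cover* is a set $B$ of labels that contains all labels of $h$ and at least one label of each pair. We write $\operatorname{span}B$ for the span of $\{a_k:k\in B\}$.

Pair $i$ is *single* in $B$ if exactly one of its labels lies in $B$. That label is denoted by $k_i$ and its partner by $\bar k_i$. Let $K(B)$ consist of the labels in $B$ that belong to $g$ or to a pair that is not single.

For a set $S$ of single pairs, $B^S$ is obtained from $B$ by replacing $k_i$ with $\bar k_i$ for all $i\in S$. We write $B^i$ for $B^{\{i\}}$. The covers $B$ and $B^S$ have the same single pairs, and $K(B^S)=K(B)$.

**Definition 2.3 (Basis, M-basis)** *A cover $B$ is a basis if the vectors $a_k$, $k\in B$, are linearly independent and $\nabla f(z^*)\in\operatorname{span}B$. The unique multiplier supported on $B$ is denoted by $\lambda^B$. The basis is an M-basis if $\lambda^B\ge0$ on $K(B)$.*

A basis need not span $R^n$, and the notion does not involve $b$. The multiplier of an M-basis has M-signs. For a basis $B$ we put

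$$
r_i(B):=\lambda^B_{k_i}\quad(i\text{ single}),\qquad \mathcal N(B):=\{i\text{ single}: r_i(B)<0\}.
$$

**Lemma 2.1** *Suppose the transversal LICQ holds at a feasible point $z^*$ of MPEC$(b)$. Then $z^*$ is M-stationary if and only if some M-basis consists of binding constraints.*

**Proof.** The "if" part is clear. Conversely, let $\lambda$ show M-stationarity. Add to its support all labels of $h$, and one binding label from each pair on which $\lambda$ vanishes. This gives a cover $B$ of binding constraints that supports a multiplier nonnegative on $K(B)$. Among all covers with these properties take one of least cardinality, again called $B$, with multiplier $\lambda$.

Suppose $\sum_{k\in B}\eta_ka_k=0$ with $\eta\ne0$. By the transversal LICQ, $\eta$ has a nonzero entry on $K(B)$, which we may take to be positive. Let $t\ge0$ be largest with $\lambda-t\eta\ge0$ on $K(B)$. Then $\lambda-t\eta$ vanishes at some $k\in K(B)$, and $B\setminus\{k\}$ is a smaller cover with the same properties. This contradiction shows that $B$ is an M-basis. ∎

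Given a basis $B$, a single pair $j$ and a multiplier $\lambda$, write

$$
w_j(\lambda):=\lambda_{k_j},\qquad u_j(\lambda):=-\lambda_{\bar k_j}.
$$

Let $J$ be a set of single pairs with $a_{\bar k_j}\in\operatorname{span}B$ for all $j\in J$. The *tableau of $B$ on $J$* is the $J\times J$ matrix $T$ in which $T_{ij}$ is the coefficient of $a_{k_i}$ in the expansion of $a_{\bar k_j}$.

**Lemma 2.2** *In this situation let $r=(r_j(B))_{j\in J}$ and $S\subseteq J$.*

*(a) For each $u\in R^J$ there is exactly one multiplier $\lambda(u)$ supported on $B\cup B^J$ with the values $u_j$, $j\in J$. It depends affinely on $u$ and satisfies $w=r+Tu$.*

*(b) $B^S$ is a basis if and only if $\det T_S\ne0$.*

*(c) Let $\det T_S\neq0$, $i\in J\setminus S$ and $\theta=\det T_{S\cup\{i\}}/\det T_S$. Every multiplier supported on $B^S\cup\{\bar k_i\}$ satisfies*

$$
w_i=r_i(B^S)+\theta u_i .
$$

*In particular, $r_i(B^{S\cup\{i\}})=r_i(B^S)/\theta$ if $\theta\ne0$.*

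**Proof.** For (a), expand $\nabla f(z^*)+\sum_ju_ja_{\bar k_j}$ in the gradients of $B$. For (b), the gradients of $B^S$ are obtained from those of $B$ by a block triangular matrix with determinant $\det T_S$. For (c), put $u_j=0$ outside $S\cup\{i\}$ and eliminate $u_S$ from the equations $w_S=0$. The coefficient of $u_i$ in $w_i$ is then the Schur complement $\theta$. The last assertion follows by setting $w_i=0$. ∎

### 2.3 The exchange property

**Definition 2.4 (Exchange property)** *The exchange property holds at $z^*$ if, for every M-basis $B$ and every $i\in\mathcal N(B)$,*

$$
B^i\text{ is an M-basis}\quad\text{and}\quad i\in\mathcal N(B^i). \tag{2}
$$

When (2) holds, subtracting the two expansions of $\nabla f(z^*)$ gives

$$
a_{\bar k_i}\in\operatorname{span}B,\qquad T_{ii}=r_i(B)/r_i(B^i)>0. \tag{3}
$$

We compare the exchange property with a condition that looks much stronger.

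**Definition 2.5 (P-closed family)** *A family $\mathcal B$ of M-bases is P-closed if every $B\in\mathcal B$ satisfies the following two conditions.*

*(i) The tableau of $B$ on $\mathcal N(B)$ is defined and is a P-matrix.*

*(ii) $B^S\in\mathcal B$ for every $S\subseteq\mathcal N(B)$.*

## 3 Sufficient M-stationary conditions

### 3.1 Global optimality from a P-closed family

Let $\mathcal B$ be P-closed, $A\in\mathcal B$ and $i\in\mathcal N(A)$. Then $A^i\in\mathcal B$, and $i\in\mathcal N(A^i)$ by Lemma 2.2(c). Define the *edge*

$$
E_i(A):=[\lambda^A,\lambda^{A^i}]=E_i(A^i).
$$

At every point of this segment, the two entries on pair $i$ are nonpositive and not both zero.

**Lemma 3.1** *Let $\lambda\in E_i(A)$ and $S\subseteq\mathcal N(A)\setminus\{i\}$. If $\lambda$ vanishes on both labels of every pair in $S$, then $i\in\mathcal N(A^S)$ and $\lambda\in E_i(A^S)$.*

**Proof.** Apply Lemma 2.2(c) to the basis $A$ with $J=\mathcal N(A)$. The multiplier $\lambda$ is supported on $A^S\cup\{\bar k_i\}$, so $w_i=r_i(A^S)+\theta u_i$ with $\theta>0$. We have $w_i\le0\le u_i$ and $(u_i,w_i)\neq0$. Hence $r_i(A^S)<0$ and $0\le u_i\le-r_i(A^S)/\theta$. This range of $u_i$ parametrizes $E_i(A^S)$. ∎

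For a set $I$ of single pairs, an *$I$-move* passes from $A\in\mathcal B$ to $A^S$, where $S\subseteq\mathcal N(A)\cap I$. Moves stay within $\mathcal B$.

**Lemma 3.2 (Prescribed signs)** *Let $\mathcal B$ be P-closed, let $B\in\mathcal B$, and let $I$ be any set of single pairs of $B$. Then there is $S\subseteq I$ such that $B^S$ is reachable from $B$ by $I$-moves and*

$$
\mathcal N(B^S)\cap I=S .
$$

**Proof.** We use induction on $|I|$, for all $B\in\mathcal B$ simultaneously. The case $I=\emptyset$ is trivial. Fix $i\in I$ and put $J=I\setminus\{i\}$. The coordinates $u_j,w_j$ below always refer to $B$.

Let $S_0$ be given by the induction hypothesis for $B$ and $J$. If $i\notin\mathcal N(B^{S_0})$ we are done, so assume $i\in\mathcal N(B^{S_0})$.

Call $S\subseteq J$ *usable* if $B^S$ is reachable from $B$ by $I$-moves and $i\in\mathcal N(B^S)$. For usable $S$ put

$$
Z(S):=\{\lambda\in E_i(B^S):\ u_j(\lambda)>0\ \ (j\in S),\quad w_j(\lambda)\ge0\ \ (j\in J\setminus S)\}.
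$$

Then $\lambda^{B^{S_0}}\in Z(S_0)$. Along $E_i(B^S)$, the coordinate $w_i$ increases strictly from $r_i(B^S)$ to $0$. Let $t\le0$ be the supremum of $w_i$ over the union of the sets $Z(S)$.

*Step 1: the supremum is attained.* There are finitely many usable sets. Hence for one of them the closure of $Z(S)$ contains a point $\lambda^*$ with $w_i(\lambda^*)=t$. Let $R=\{j\in S:u_j(\lambda^*)=0\}$.

For $j\in R$, the function $u_j$ is affine on the edge and zero at $\lambda^*$. It is positive on $Z(S)$, which lies between $\lambda^{B^S}$ and $\lambda^*$. So it is positive at $\lambda^{B^S}$, which means that $j\in\mathcal N(B^S)$. Also $\lambda^*$ vanishes on both labels of pair $j$. By Lemma 3.1, $S\setminus R$ is usable and $\lambda^*\in Z(S\setminus R)$. We may therefore assume $\lambda^*\in Z(S)$.

*Step 2: $t=0$.* Suppose $t<0$, and let

$$
D=\{j\in J\setminus S:w_j(\lambda^*)=0\},\qquad A=B^{S\cup\{i\}}.
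$$

Since $|D|<|I|$, the induction hypothesis gives $S'\subseteq D$ such that $A^{S'}$ is reachable from $A$ by $D$-moves and $\mathcal N(A^{S'})\cap D=S'$.

The point $\lambda^*$ lies in $E_i(A)$ and vanishes on all pairs in $D$. Applying Lemma 3.1 to each of these moves in turn, we obtain $i\in\mathcal N(A^{S'})$ and

$$
\lambda^*\in E_i(A^{S'})=E_i(B^{S\cup S'}).
$$

One further move, on pair $i$, shows that $S\cup S'$ is usable.

The endpoint $\lambda'=\lambda^{A^{S'}}$ of this edge has $u_j>0$ on $S'$, $w_j\ge0$ on $D\setminus S'$ and $w_i=0$. For $j\in J\setminus D$, the inequalities defining $Z(S\cup S')$ are strict at $\lambda^*$. Hence $(1-\varepsilon)\lambda^*+\varepsilon\lambda'\in Z(S\cup S')$ for small $\varepsilon>0$. At this point $w_i=(1-\varepsilon)t>t$, a contradiction.

Thus $t=0$, so $\lambda^*=\lambda^{B^{S\cup\{i\}}}$. The set $S\cup\{i\}$ has the required properties. ∎

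The next theorem needs no constraint qualification and concerns a single right-hand side.

**Theorem 3.1 (Sufficient condition with negative multipliers)** *Let $z^*$ be feasible for MPEC$(b)$. Let $\mathcal B$ be a P-closed family with a member $B$ that consists of binding constraints. Suppose that $f$ is pseudoconvex at $z^*$, and that $-\lambda^A_kc_k$ is quasiconvex at $z^*$ for all $A\in\mathcal B$ and $k\in A$. Then $z^*$ is a global solution of MPEC$(b)$.*

**Proof.** Let $z$ be feasible and put $\Delta_k=c_k(z)-c_k(z^*)$. Then $\Delta_k\ge0$ for $k\in B$, with equality on the labels of $h$.

Let $I$ be the set of single pairs $j$ with $\Delta_{k_j}>0$. For $j\in I$, complementarity makes $\bar k_j$ binding at $z$, so $\Delta_{\bar k_j}\le0$.

Take $S$ from Lemma 3.2 and let $\lambda=\lambda^{B^S}$. This multiplier is nonnegative on $K(B)$, negative at $\bar k_j$ for $j\in S$, and nonnegative at $k_j$ for $j\in I\setminus S$. On the remaining labels of $B^S$ we have $\Delta_k=0$. Therefore

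$$
\lambda_k\,(c_k(z)-c_k(z^*))\ge0\qquad\text{for all }k. \tag{4}
$$

Quasiconvexity gives $\lambda_ka_k^\top(z-z^*)\ge0$ for all $k$. Summation yields $\nabla f(z^*)^\top(z-z^*)\ge0$, and pseudoconvexity gives $f(z)\ge f(z^*)$. ∎

If $\mathcal N(B)=\emptyset$, then $\{B\}$ is P-closed and we recover the global case of [16, Theorem 2.3] for the multiplier $\lambda^B$. In general the multiplier in (4) depends on the competitor $z$, and it may be nonzero on constraints that are not binding at $z^*$.

### 3.2 From single exchanges to P-matrices

**Theorem 3.2** *Suppose the transversal LICQ holds at $z^*$. Then the exchange property holds at $z^*$ if and only if the family of all M-bases is P-closed.*

**Proof.** The "if" part follows from Lemma 2.2(c). Conversely, assume the exchange property and let $B$ be an M-basis. By (3), its tableau on $\mathcal N(B)$ is defined. We prove by induction on $|S|$ that, for $S\subseteq\mathcal N(B)$, the principal minor on $S$ is positive and $B^S$ is an M-basis. For $|S|\le1$ this follows from (2) and (3).

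Let $|S|\ge2$, and apply Lemma 2.2 with $J=S$. Thus $T$ now denotes the tableau on $S$. We have $w(u)=r+Tu$ with $r<0$, and all proper principal minors of $T$ are positive. Define the convex polyhedron

$$
C:=\{u\in R^S:\ \lambda_k(u)\ge0\ \text{ for all }k\in K(B)\}.
$$

It contains $0$. By induction it also contains, for each $j\in S$, the parameter $u^j$ of the multiplier of $B^{S\setminus\{j\}}$. With $e_j$ the $j$-th unit vector,

$$
u^j_j=0,\qquad w(u^j)=\rho_je_j,\qquad\text{where }\rho_j:=r_j(B^{S\setminus\{j\}}).
$$

Put $\theta_j=\det T/\det T_{S\setminus\{j\}}$.

If some $\rho_j<0$, apply (2) to $B^{S\setminus\{j\}}$. It shows that $B^S$ is an M-basis and that $\rho_j/\theta_j<0$. Hence $\det T>0$ and we are done. So assume $\rho_j\ge0$ for all $j\in S$.

*Case 1: $\det T\ne0$.* Then $B^S$ is a basis, with parameter $\hat u=-T^{-1}r\neq0$. If some $\rho_j=0$, then $\hat u=u^j\in C$. If all $\rho_j>0$, then $0$ is a convex combination of $r$ and the vectors $\rho_je_j$, because $r<0$. Since $w$ is an affine bijection, $\hat u$ is the same convex combination of $0$ and the points $u^j$, and again $\hat u\in C$. In either event $B^S$ is an M-basis.

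Choose $j$ with $\hat u_j\ne0$. Then $\rho_j/\theta_j=r_j(B^S)=-\hat u_j\ne0$, so $\rho_j>0$. If $\det T$ were negative, we would have $j\in\mathcal N(B^S)$ but $j\notin\mathcal N(B^{S\setminus\{j\}})$, contrary to (2). Hence $\det T>0$.

*Case 2: $\det T=0$.* We show that this case cannot occur. The matrix $T$ has rank $|S|-1$. Its adjugate therefore equals $\eta\xi^\top$, where $\eta$ spans the kernel of $T$ and $\xi$ spans that of $T^\top$. The diagonal of the adjugate is positive, so $\eta_j\xi_j>0$ for all $j$.

Since $\xi^\top w(u)=\xi^\top r$ for every $u$, we have $\xi_j\rho_j=\xi^\top r$ for every $j$. If $\xi^\top r\ne0$, then every $\xi_j$ has the sign of $\xi^\top r$, which is impossible because $r<0$. Thus $\xi^\top r=0$ and all $\rho_j=0$. Moreover $\xi$, and hence $\eta$, has entries of both signs.

The set $L=\{u:w(u)=0\}$ is therefore a line with direction $\eta$ that contains every $u^j$. It parametrizes all multipliers supported on $B^S$. So the gradients of $B^S$ satisfy exactly one linear relation up to scale, and its coefficients are the rates of change of $\lambda(u)$ along $L$. By the transversal LICQ, this relation involves a label in $K(B)$.

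It follows that the nonempty interval $L\cap C$ has an endpoint $\tilde u$ with $\lambda_k(\tilde u)=0$ for some $k\in K(B)$ occurring in the relation. Changing the sign of $\eta$ if necessary, we have

$$
L\cap C\subseteq\{\tilde u-s\eta:\ s\ge0\}. \tag{5}
$$

The cover $B'=B^S\setminus\{k\}$ has independent gradients and supports $\lambda(\tilde u)$. Since $K(B')\subseteq K(B)$, it is an M-basis. Its span equals $\operatorname{span}B^S$ and has dimension $|B|-1$.

No $j\in S$ belongs to $\mathcal N(B')$. Otherwise (3), applied to $B'$, would place $a_{k_j}$ in $\operatorname{span}B^S$. That space would then contain the $|B|$ independent gradients of $B^{S\setminus\{j\}}$. Since $r_j(B')=-\tilde u_j$, we conclude that $\tilde u\le0$.

Choose $j$ with $\eta_j>0$. By (5), $0=u^j_j=\tilde u_j-s\eta_j$ for some $s\ge0$, so $\tilde u_j=0$. Thus $\tilde u$ is nonpositive, is supported on $S\setminus\{j\}$, and satisfies $T\tilde u=-r>0$. Applying (1) to the P-matrix $T_{S\setminus\{j\}}$ gives $\tilde u=0$. This contradicts $r\neq0$. ∎

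## 4 Necessity of the exchange property

Suppose (2) fails for an M-basis $B$ and some $i\in\mathcal N(B)$. We call the failure *flat* if

$$
a_{\bar k_i}=\sum_{k\in B\setminus\{k_i\}}\tau_ka_k\qquad\text{with }\tau\ge0\text{ on }K(B).
$$

In that case $\tau$, extended by $-1$ at $\bar k_i$ and by zeros elsewhere, has M-signs. So NNAMCQ for MPEC$(b^*)$ excludes flat failures.

The next result uses no convexity.

**Theorem 4.1 (Improvement by a single switch)** *Suppose (2) fails for $B$ and $i$, and that either the failure is not flat or the constraints are affine. Then there are a right-hand side $b$ and a feasible point $z$ of MPEC$(b)$ with the following properties.*

*(a) $z^*$ is feasible and M-stationary for MPEC$(b)$, and $f(z)<f(z^*)$.*

*(b) Every pair other than $i$ has a constraint that is binding at both $z^*$ and $z$.*

*(c) If the failure is not flat, the constraints binding at $z^*$ are exactly those of $B$.*

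**Proof.** We first find a direction $d$ such that

$$
a_{k_i}^\top d=1,\qquad a_{\bar k_i}^\top d\le0,\qquad\nabla f(z^*)^\top d<0. \tag{6}
$$

We also require $a_k^\top d=0$ for all other $k\in B$, except that $a_l^\top d>0$ is allowed for one label $l\in K(B)$. The second inequality in (6) will be strict unless the failure is flat. Write $r_i=r_i(B)<0$.

If $a_{\bar k_i}\notin\operatorname{span}B$, we can prescribe $a_{\bar k_i}^\top d=-1$ and use no exceptional label. Then $\nabla f(z^*)^\top d=r_i$. Otherwise write

$$
a_{\bar k_i}=\theta a_{k_i}+\sum_{k\in B\setminus\{k_i\}}\tau_ka_k .
$$

If $\theta<0$, or if the failure is flat, we again need no exceptional label, since $a_{\bar k_i}^\top d=\theta\le 0$.

In the remaining cases we prescribe $a_l^\top d=s$, so that

$$
a_{\bar k_i}^\top d=\theta+s\tau_l,\qquad\nabla f(z^*)^\top d=r_i+s\lambda^B_l .
$$

- If $\theta=0$ and the failure is not flat, choose $l\in K(B)$ with $\tau_l<0$ and take $s>0$ small.
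- If $\theta>0$, then $B^i$ is a basis with $r_i(B^i)<0$. The failure of (2) therefore means that $\lambda^{B^i}_l=\lambda^B_l-r_i\tau_l/\theta<0$ for some $l\in K(B)$. This forces $\tau_l<0$. At $s_0=-\theta/\tau_l>0$, the two displayed quantities equal $0$ and $s_0\lambda_l^{B^i}<0$. Take $s$ slightly larger than $s_0$.

The gradients of $B$ are independent. By the inverse function theorem there is a $C^1$ curve with $z(0)=z^*$, $z'(0)=d$ and

$$
c_k(z(t))=c_k(z^*)+t\,a_k^\top d\qquad(k\in B).
$$

For affine constraints we take $z(t)=z^*+td$. For small $t>0$, the point $z=z(t)$ satisfies $f(z)<f(z^*)$ and $c_{\bar k_i}(z)\le c_{\bar k_i}(z^*)$. The last inequality is strict if the failure is not flat.

Now put

$$
b_k=c_k(z^*)\ \ (k\in B),\qquad b_{\bar k_i}=c_{\bar k_i}(z),\qquad b_k<\min\{c_k(z),c_k(z^*)\}\ \text{ for all other }k.
$$

Both points satisfy all equalities and inequalities. Each pair has a binding constraint at $z^*$ because $B$ is a cover. At $z$, the label $\bar k_i$ is binding, and every other pair keeps a binding label in $B$, since $l$ does not belong to a single pair. So both points are feasible. The multiplier $\lambda^B$ shows that $z^*$ is M-stationary, and (b) and (c) hold by construction. ∎

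**Theorem 4.2 (Characterization of global sufficiency)** *At $z^*$, let $f$ be pseudoconvex, $g$ quasiconvex and $h,G,H$ quasiaffine, and let the transversal LICQ hold. Consider the following statements.*

*(i) The exchange property holds at $z^*$.*

*(ii) The family of all M-bases at $z^*$ is P-closed.*

*(iii) $z^*$ is a global solution of every MPEC$(b)$ for which it is M-stationary.*

*(iv) $z^*$ is a global solution of every MPEC$(b)$ of which it is a local solution.*

*Then (i) ⇔ (ii) ⇒ (iii). If the constraints are affine, then (i)–(iii) are equivalent and imply (iv). If NNAMCQ holds at $z^*$ for MPEC$(b^*)$, then all four statements are equivalent.*

**Proof.** Theorem 3.2 gives (i) ⇔ (ii). Lemma 2.1 and Theorem 3.1 give (ii) ⇒ (iii). Under either additional assumption, Theorem 4.1 gives (iii) ⇒ (i), and Theorem 2.1 gives (iii) ⇒ (iv).

Finally assume NNAMCQ and suppose that (i) fails. The failure is not flat, so Theorem 4.1 provides $b$ for which $z^*$ is not a global solution and its binding constraints are exactly those of $B$. At feasible points near $z^*$, the partners $\bar k_j$ in single pairs remain nonbinding, so the labels $k_j$ remain binding. Hence (4) holds at these points with $\lambda=\lambda^B$. As in the proof of Theorem 3.1, $z^*$ is a local solution. Thus (iv) fails. ∎

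Applying the theorem at every point, and using Theorem 2.1, answers the question of the introduction.

**Corollary 4.1** *Let the convexity assumptions of Theorem 4.2 hold throughout $U$. Suppose either that the constraints are affine and satisfy the transversal LICQ, or that NNAMCQ holds at all feasible points for all $b$. Then the M-stationary points of MPEC$(b)$ coincide with its global solutions for every $b$ if and only if the exchange property holds at every point of $U$.*

## 5 Consequences and examples

### 5.1 Linear programs with complementarity constraints

When all data are affine, the bases do not depend on $z^*$, so the exchange property is a single finite test. Consider the standard form

$$
\min\ c^\top z\qquad\text{s.t.}\quad Az=b,\quad z\ge0,\quad z_iz_{m+i}=0\ \ (i=1,\dots,m), \tag{7}
$$

where $A$ is $q\times n$, $q,m\ge1$ and $n\ge\max\{q+m,2m\}$. We say that $(A,c)$ is in *general position* if any $q$ columns of $A$, and any $q+1$ columns of $\binom{A}{c^\top}$, are linearly independent.

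A simplex basis is *terminal* if it contains at most one variable of each pair and every variable with negative reduced cost is the partner of a basic variable. Feasibility is not part of this definition. It is the stopping test of the restricted entry simplex method. That entry rule goes back to Wolfe [15], and methods based on it can miss the optimum of a bilevel program [1].

**Corollary 5.1** *For $(A,c)$ in general position the following statements are equivalent.*

*(a) Whenever a variable has negative reduced cost at a terminal basis, entering it in place of its partner gives a terminal basis at which the partner has negative reduced cost.*

*(b) For every $b$, every feasible terminal basis yields a global solution of (7).*

*(c) For every $b$, every local solution of (7) is global.*

*(d) For a dense set of $b$, every local solution of (7) is global.*

*If these statements hold and a terminal basis exists, then the cones generated by the columns of the terminal bases have disjoint interiors. Their union is the set of $b$ for which (7) is feasible.*

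**Proof.** A shift of the bounds in (7) amounts, after translating $z$, to a change of $b$. General position gives the transversal LICQ. It also shows that a cover is a basis exactly when it contains $n-q$ of the bounds. The other $q$ variables form a simplex basis, and the multipliers of the bounds are its reduced costs. So M-bases correspond to terminal bases, and (a) is the exchange property. Lemma 2.1 and Theorem 4.2 give (a) ⇔ (b) ⇒ (c), and (c) ⇒ (d) is trivial.

Suppose (a) fails. The failure is not flat, because $B^i$ is a basis. In the construction of Theorem 4.1, all basic variables for $B$ are positive at $z^*$, and all basic variables for $B^i$ are positive at $z$. Small changes of $b$ can be absorbed in these variables. The first point remains a local solution, as in the proof of Theorem 4.2, and the second remains better. Thus (d) fails.

For the last assertion, $z=0$ is optimal for $b=0$ by (b). So no branch of (7) has a recession direction of descent, and every feasible problem has a solution. By Theorem 2.1 and Lemma 2.1, that solution comes from a terminal basis. If two of the cones share an open set, their dual vectors agree, since both give the optimal value there. The two bases then agree, since each is the zero set of its reduced costs. ∎

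The last assertion is an analogue for (7) both of the basis decomposition theorem of linear programming [14] and of the partition theorem for P-matrices [12].

**Example 5.1** Minimize $f=-3y_1+2y_2-y_3+3x$ over $(y,x)\in R^4$, with $g=-x$, $H=y$ and

$$
G=(y_1-y_2+y_3,\ \ 2y_2-3y_3-4x,\ \ -3y_2+2y_3-4x).
$$

The principal minors of $\nabla_yG$ are $1,2,2,2,2,-5,-5$. So the transversal LICQ holds, but $\nabla_yG$ is not a P-matrix. The multipliers are

$$
\lambda^G=-u,\qquad\lambda^g=3-4(u_2+u_3),
$$

$$
\lambda^H=(u_1-3,\ \ 2-u_1+2u_2-3u_3,\ \ -1+u_1-3u_2+2u_3).
$$

Since $\lambda_1^G+\lambda_1^H=-3$, M-signs require $u_1\in\{0,3\}$.

They also require $\lambda^g>0$. Indeed, suppose $u_2+u_3=3/4$. Then $\lambda^H_2+\lambda^H_3=1/4$, so $u_2$ and $u_3$ cannot both be positive. One of them, $u_j$, is therefore at least $3/4$, and the other is nonpositive. This gives $\lambda^H_j\ge1/2$ and $\lambda_j^G<0$, which violates the M-signs.

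Every M-basis thus consists of $g$ and one label from each pair. Let $S$ be the set of pairs in which $G$ is chosen. If $S\supseteq\{2,3\}$, then $\lambda^g=-1$. The other six choices are the M-bases:

| $S$ | $(r_1,r_2,r_3)$ | $\lambda^g$ |
|---|---|---|
| $\emptyset$ | $(-3,\ 2,\ -1)$ | $3$ |
| $\{1\}$ | $(-3,\ -1,\ 2)$ | $3$ |
| $\{2\}$ | $(-3,\ 1,\ 2)$ | $7$ |
| $\{3\}$ | $(-3,\ 1/2,\ -1/2)$ | $1$ |
| $\{1,2\}$ | $(-3,\ -1/2,\ 1/2)$ | $1$ |
| $\{1,3\}$ | $(-3,\ 2,\ 1)$ | $7$ |

The table shows that the exchange property holds. Hence M-stationarity is equivalent to global optimality for every $b$. Yet every multiplier has a negative entry on pair 1. The global criterion of [16] therefore never applies, and by linear programming duality the relaxation without complementarity is unbounded whenever it is feasible.

### 5.2 Nonlinear objectives

**Example 5.2** Consider a turn-based stochastic game with $n$ states and discount factor $\delta\in(0,1)$. For an action $\alpha$ in state $s$ with transition row $P_\alpha$, put $\ell_\alpha(z)=z_s-\delta P_\alpha z$. In the maximizer's states, take the functions $-\ell_\alpha$ as components of $g$. Each state of the minimizer has two actions, and their functions $-\ell_\alpha$ form a pair. Let $f$ be pseudoconvex with $\nabla f>0$.

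Choosing one action per state gives a matrix $I-\delta P$ with inverse $\sum_{t\ge0}(\delta P)^t\ge I$. In particular, the transversal LICQ holds.

A multiplier with M-signs expresses $\nabla f$ as $\sum_\alpha y_\alpha\nabla\ell_\alpha$, where no state has coefficients of opposite signs. The vector $Y$ of their sums over each state satisfies $\nabla f=(I-\delta\bar P)^\top Y$ for some stochastic matrix $\bar P$. Hence $Y>0$.

The M-bases are therefore exactly the choices of one action per state, and in each of them *every* pair has a negative multiplier. So the exchange property holds. In this example Theorem 4.2 gives a form of the familiar optimality test behind strategy iteration (cf. [9]).

The criterion also shows where no improvement of [16] is possible. Suppose that no gradient of $G$ or $H$ is a linear combination of the other constraint gradients at $z^*$. This is the partial MPEC LICQ of [16] for MPEC$(b^*)$. By (3), every $i\in\mathcal N(B)$ of an M-basis $B$ then gives a failure that is not flat. So statement (iii) of Theorem 4.2 forces Ye's sign condition on all M-bases. For strongly convex objectives the restriction is more severe.

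**Corollary 5.2** *Let $U=R^n$, let $f$ be strongly convex, and let the constraints be affine and satisfy the transversal LICQ. Then M-stationarity implies global optimality for every $b$ if and only if there is a P-matrix $M$ such that $G-MH$ is constant on each level set of $h$. In that case $G$ and $H$ are constant on every feasible set.*

**Proof.** Since $\nabla f$ is onto, there is $z^*$ with $\nabla f(z^*)=-\sum_i\nabla H_i$. At $z^*$, the labels of $h$ and $H$ form an M-basis in which every pair is negative. If M-stationarity is always sufficient, Theorem 4.2(ii) shows that the tableau $T$ on all pairs is defined and is a P-matrix. Take $M=T^\top$.

Conversely, let $\Delta G$ and $\Delta H$ be the differences between two feasible points. They satisfy $\Delta G=M\Delta H$ and $\Delta G_i\Delta H_i\le0$ for all $i$, so they vanish by (1). Hence (4) holds for any multiplier showing M-stationarity, and global optimality follows. ∎

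### 5.3 The role of the hypotheses

**Example 5.3** It is not enough to test (2) on the M-bases reachable by single exchanges. Let $f=-z_1-z_2$, $G=(z_1+2z_2,\ 2z_1+z_2)$ and $H=z$. The M-bases $\{H_1,H_2\}$, $\{G_1,H_2\}$ and $\{H_1,G_2\}$ have $r=(-1,-1)$, $(-1,1)$ and $(1,-1)$. They satisfy (2) and are closed under these exchanges.

For $b^G=(0,-1)$ and $b^H=(-2,0)$, the origin is M-stationary with basis $\{G_1,H_2\}$. However, the feasible point $(-2,3)$ is better. The failure of (2) appears only at the fourth M-basis $\{G_1,G_2\}$, which is the one produced by the convex combination in Case 1 of Theorem 3.2.

**Example 5.4** The transversal LICQ cannot be omitted from Theorem 4.2. Let $n=1$, $f=z$, $G=(z,z)$ and $H=(-z,-z)$. There are no bases, so the exchange property holds vacuously. If all right-hand sides equal $-1$, the feasible set is $\{-1,1\}$, and $z=1$ is M-stationary but not a global solution.

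The diagram below collects the relations proved under the convexity assumptions of Theorem 4.2 and the transversal LICQ.

$$
\begin{array}{c}
\text{Exchange property}\ \Longleftrightarrow\ \text{All M-bases form a P-closed family}\\[4pt]
\Downarrow\ \ \text{(always)}\qquad\qquad\Uparrow\ \ \text{(affine constraints or NNAMCQ)}\\[4pt]
\text{For all }b,\ \text{M-stationary points are global solutions}\\[4pt]
\Downarrow\ \ \text{(affine constraints or NNAMCQ)}\qquad\qquad\Uparrow\ \ \text{(NNAMCQ)}\\[4pt]
\text{For all }b,\ \text{local solutions are global solutions}
\end{array}
$$

Like the definition of a P-matrix, the exchange property may involve exponentially many bases, and we make no claim that it can be tested efficiently. We have also not characterized global sufficiency when the transversal LICQ fails, as it can for KKT reformulations of linear bilevel programs.
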